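\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\rk}{\operatorname{rk}_d}
\newcommand{\OPT}{\mathrm{OPT}}

\setlist[itemize]{leftmargin=1.6em,itemsep=2pt,topsep=4pt}
\setlist[enumerate]{leftmargin=1.8em,itemsep=2pt,topsep=4pt}

\title{\textbf{A Sharp Congestion Threshold for Independence-System Realisations in Single-Source Unsplittable Flow}}
\author{Claude}
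\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Afrasyab showed that the zero-cost choices of an acyclic single-source unsplittable-flow instance can realise any finite loopless independence system when arc loads may exceed a fractional flow by the largest demand \(D\). We ask what can be realised when the allowance is \(\lambda D\) with \(\lambda\ge1\). The answer changes at \(\lambda=2\).

For \(\lambda<2\), every finite independence system is realisable. For each \(\lambda\ge2\) this fails, and we characterise the realisable systems among those whose minimal forbidden sets have at most \(\lambda\) elements. This covers the stable sets of all graphs. In particular, the odd cycles \(C_3,C_5,C_7\) are realisable exactly when \(\lambda<3\), and all longer odd cycles exactly when \(\lambda<2\).

The same transition governs optimisation. For fixed rational \(\lambda\ge1\), consider maximising the demand of the primary terminals that use their zero-cost paths, subject to allowance \(\lambda D\). Unless \(\mathrm P=\mathrm{NP}\), the supremum of the approximation ratios achievable in polynomial time is
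\[
\max\{0,\,1-2/\lambda\}.
\]
\end{abstract}

\section{Introduction}

A single-source unsplittable routing serves each terminal along one path from a common source. Dinitz, Garg, and Goemans proved that any fractional flow \(x\) can be replaced by such a routing with arc loads at most \(x+D\), where \(D\) is the largest demand \cite{dgg1999}. Goemans conjectured that the cost need not increase. Rybin's counterexample has three terminals, any two of which overload an arc if both take their zero-cost paths \cite{rybin2026,ge2026}.

Afrasyab turned this conflict into a general notion \cite{afrasyab2026}. An instance \emph{strongly realises} an independence system if the independent sets are precisely the sets of primary terminals that can take their zero-cost paths under the bounds \(x+D\). Every finite loopless system has such a realisation.

The allowance \(D\) is the smallest one that guarantees any routing at all. One might therefore expect this expressive power to disappear once there is spare capacity. We ask how much spare capacity it takes to destroy it, and which conflicts remain afterwards.

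Universality turns out to persist at every allowance from \(D\) up to, but excluding, \(2D\). In that range, one selected terminal can expel any number of auxiliary terminals from its path. From \(2D\) onwards, a conflict between two terminals needs an arc that lies on both of their zero-cost paths. These paths form a tree, and the capacities along that tree restrict which conflicts can coexist.

\subsection{Contributions}

All instances are acyclic, and the allowance is \(\lambda D\) with \(\lambda\ge1\).

\begin{enumerate}
  \item For \(\lambda<2\), we realise every finite independence system with equal demands (Corollary~\ref{cor:universal}).
  \item For systems whose minimal forbidden sets have at most \(\lambda\) elements, we give a necessary and sufficient condition for realisability in terms of weighted laminar families (Theorem~\ref{thm:classification}). Together with the first result, this decides every graph at every allowance.
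  \item We find the exact range of allowances for each odd cycle, taken over all instances (Theorem~\ref{thm:cycle}). The cycle \(C_9\) shows that universality fails for every \(\lambda\ge2\).
  \item We show that the fractional cheap-selection vector satisfies all demand-weighted rank inequalities when \(\lambda\ge2\), whereas it can violate the odd-cycle inequality for every \(\lambda<2\) (Theorem~\ref{thm:rank}).
  \item For fixed rational \(\lambda\), we prove that the approximation threshold for maximising the cheaply selected demand is \(\max\{0,1-2/\lambda\}\), assuming \(\mathrm P\ne\mathrm{NP}\) (Theorems~\ref{thm:algorithm} and~\ref{thm:hardness}).
\end{enumerate}

\subsection{Scope}

The impossibility results allow any acyclic network, any demands, and any number of auxiliary terminals. For \(\lambda\ge2\), the classification does not cover systems that have a minimal forbidden set with more than \(\lambda\) elements. Our thresholds concern realisability and selection. They differ from the cost-preserving threshold computed in \cite{afrasyab2026}, and they give no new bound on the allowance needed to preserve a linear cost.

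\section{Related work}

The closest work is \cite{afrasyab2026}, which defines strong realisation and proves universality for loopless systems at \(\lambda=1\). We borrow its incidence resources, approaches, and exits, together with the observation that an exit can be reached only through its resource. Its universal gadget enforces no conflict once \(\lambda\ge7/4\), and that paper proves no obstruction to realisability. Ge, Xie, Li, and Li analyse the conflict polytopes of arborescences with shortcuts, also at \(\lambda=1\) \cite{ge2026}.

Larger allowances have been studied for linear costs. Kumar and Swamy obtain cost at most \(3c^Tx\) with allowance \(4D\), and cost at most \((1+\varepsilon)c^Tx\) with allowance \(O(\log(1/\varepsilon))D\) \cite{kumar2026}. Those guarantees compare a routing with the given flow. In Section~\ref{sec:optimisation}, the benchmark is the best routing with the same allowance. Maximisation problems in which terminals may be left unserved are treated in \cite{dgg1999,shepherd2015}. Here every terminal must be served.

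Our main tool for impossibility is a cut criterion, Lemma~\ref{lem:cut}. Its proof uses the rerouting steps and the eventual-reachability argument of Morell and Skutella \cite{morell2022}. The additional observation is that inserting terminals in increasing order of demand saves \(D\) on every cut, which is what an exact classification needs. Spreading flow thinly over many arcs, as in Section~\ref{sec:laminar}, is the standard way to show that the bound of \cite{dgg1999} is tight.

\section{Model and definitions}\label{sec:model}

An instance consists of a finite acyclic digraph \(G=(V,A)\), a source \(s\), terminals \(T\subseteq V\setminus\{s\}\) with demands \(d_t>0\), costs \(c\in\R_{\ge0}^A\), and a flow \(x\in\R_{\ge0}^A\) that sends \(d_t\) units from \(s\) to each \(t\). Parallel arcs and arcs with \(x(a)=0\) are allowed. We scale so that
\[
D=\max_{t\in T}d_t=1.
\]
The arcs entering and leaving \(U\subseteq V\) are denoted by \(\delta^-(U)\) and \(\delta^+(U)\). A vector evaluated on a set means the sum of its entries there.

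A routing assigns one \(s\)--\(t\) path to each terminal \(t\). Its load \(y(a)\) is the total demand using the arc \(a\). It is \emph{\(\lambda\)-good} if \(y(a)\le x(a)+\lambda\) for all \(a\), and we call \(x(a)+\lambda\) the \emph{capacity} of \(a\). Throughout, \(\lambda\ge1\). The theorem of \cite{dgg1999} states that a \(1\)-good routing always exists and can be found in polynomial time.

The \emph{primary} terminals \(t_i\) are indexed by a finite set \(E\) and have demands \(d_i\). Each has exactly one zero-cost path \(Z_i\) from \(s\). The \emph{selection} of a routing is the set of \(i\in E\) for which \(t_i\) uses \(Z_i\).

An independence system is a nonempty family \(\calI\subseteq2^E\) closed under taking subsets, and \(\calF\) denotes its minimal forbidden sets. We identify a simple graph with its system of stable sets.

\begin{definition}[Strong \(\lambda\)-realisation]
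An instance \emph{strongly \(\lambda\)-realises} \(\calI\) if the selections of its \(\lambda\)-good routings are exactly the members of \(\calI\). If such an instance exists, \(\calI\) is \emph{\(\lambda\)-realisable}.
\end{definition}

For \(\lambda=1\) this is the definition of \cite{afrasyab2026}. Routings may use any directed paths of \(G\).

\begin{definition}[Cheap-selection vector]
A vector \(q\in[0,1]^E\) is a \emph{cheap-selection vector} of \(x\) if
\[
x(a)\ge\sum_{i:\,a\in Z_i}d_iq_i\qquad\text{for every }a\in A.
\]
\end{definition}

In particular, the fractions sent along the paths \(Z_i\) in any path decomposition of \(x\) form such a vector. For \(d\in(0,1]^E\) and \(L\subseteq E\), the \emph{weighted rank} is
\[
\rk(L)=\max\{d(S):S\in\calI,\ S\subseteq L\}.
\]
A family of nonempty sets is \emph{laminar} if any two members are disjoint or nested.

\section{A laminar realisation theorem}\label{sec:laminar}

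Fix an independence system \(\calI\), vectors \(d\in(0,1]^E\) and \(q\in[0,1]^E\), and a laminar family \(\calL\) on \(E\) that contains all singletons. For \(L\in\calL\), put
\[
\beta_L=\max\Bigl\{\lambda+\sum_{i\in L}d_iq_i,\ \rk(L)\Bigr\}.
\]
Assume that every \(F\in\calF\) has a set \(L_F\in\calL\) with
\begin{equation}\label{eq:sufficient}
\beta_{L_F}<d(F\cap L_F)+1.
\end{equation}

\subsection{Construction}

Let \(\kappa=\lceil\lambda\rceil+1\) and \(N_F=|F|(\kappa-1)+1\). Let \(M_F\) be the least positive integer with
\[
\beta_{L_F}+N_F/M_F<d(F\cap L_F)+1.
\]
For each \(L\in\calL\), create a directed path \(W_L\). Its arcs are alternately \emph{connectors} and \emph{resources}, and it begins and ends with a connector. Its resources are:
\begin{itemize}
\item \(M_F\) \emph{spread resources} of \(F\), for every \(F\) with \(L_F=L\); and
\item if \(L=\{i\}\), one \emph{incidence resource} \(r_{F,i}\) of \(F\), for every \(F\ni i\).
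\end{itemize}
If \(L\) is maximal in \(\calL\), then \(W_L\) starts at \(s\). Otherwise it starts at the last vertex of \(W_{L'}\), where \(L'\) is the smallest member properly containing \(L\). The last vertex of \(W_{\{i\}}\) is \(t_i\). These paths form an arborescence rooted at \(s\), and all of its arcs cost zero.

Now add the following, with cost one on every new arc:
\begin{itemize}
\item a direct arc \(s\to t_i\) for every \(i\in E\);
\item for every \(F\in\calF\), a \emph{pool} of \(N_F\) unit-demand terminals, where each pool terminal has, for every resource of \(F\), its own approach from \(s\) to the tail and its own exit from the head to that terminal;
\item for every \(L\) with \(p_L:=\beta_L-\lambda-\sum_{i\in L}d_iq_i>0\), a set of \(\lceil p_L\rceil\) unit-demand \emph{padding terminals}, each entered by an arc from \(s\) and an arc from the last vertex of \(W_L\), together with an arc from \(s\) to the first vertex of \(W_L\) if that vertex is not \(s\);
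\item one more unit-demand terminal, entered only by an arc from \(s\), which ensures \(D=1\).
\end{itemize}
Each new arc leaves \(s\) or enters a sink, so the graph is acyclic. The only zero-cost path to \(t_i\) is its path \(Z_i\) in the arborescence, which contains \(W_L\) exactly when \(i\in L\).

\subsection{Fractional flow}

Primary \(i\) receives \(d_iq_i\) along \(Z_i\) and the rest directly. The padding terminals of \(L\) receive a total of \(p_L\) along \(W_L\), in equal shares and using no other arborescence arc. They receive the rest directly. Singletons have no padding, because \(\rk(\{i\})\le1\le\lambda\).

The pool of \(F\) receives \(\kappa-\lambda-d_iq_i\in[0,\kappa-1]\) through \(r_{F,i}\), for each \(i\in F\). Its remaining demand lies in \([1,N_F]\) and is divided equally among the spread resources of \(F\). Every pool terminal takes an equal share of each of these amounts, using its own approach and exit.

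Consequently, every arc of \(W_L\) has capacity at least \(\beta_L\), and
\begin{equation}\label{eq:capacities}
x(r_{F,i})+\lambda=\kappa,
\qquad
x(a)+\lambda<d(F\cap L_F)+1
\quad\text{for each spread resource \(a\) of \(F\)}.
\end{equation}

\begin{lemma}[Pool obstruction]\label{lem:pool}
No \(\lambda\)-good routing selects every element of a set \(F\in\calF\).
\end{lemma}

\begin{proof}
The head of a resource has in-degree one. Every path to a terminal in the pool of \(F\) ends with an exit, and therefore uses a resource of \(F\).

Suppose that all of \(F\) is selected. Each spread resource of \(F\) then carries primary demand at least \(d(F\cap L_F)\), so by \eqref{eq:capacities} it has no room for a pool terminal. Each \(r_{F,i}\) carries \(d_i>0\), so it has room for at most \(\kappa-1\) pool terminals. Hence at most \(|F|(\kappa-1)=N_F-1\) of them can be served.
\end{proof}

\begin{theorem}[Laminar realisation]\label{thm:laminar}
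Under assumption \eqref{eq:sufficient}, the system \(\calI\) has a strong \(\lambda\)-realisation with primary demands \(d\), cheap-selection vector \(q\), and all other demands equal to one.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pool}, the selection of every \(\lambda\)-good routing lies in \(\calI\).

Conversely, let \(S\in\calI\). Route the primaries in \(S\) along their zero-cost paths, and all other terminals outside the pools directly. For each \(F\in\calF\), choose \(i_F\in F\setminus S\). Send \(\kappa\) pool terminals through \(r_{F,i_F}\) and \(\kappa-1\) through each other incidence resource of \(F\), using their own approaches and exits.

Each incidence resource has load at most \(\kappa\). Every other arc of \(W_L\) has load \(d(S\cap L)\le\rk(L)\le\beta_L\). Every arc outside the arborescence has load at most \(1\le\lambda\). The routing is therefore \(\lambda\)-good, and its selection is \(S\).
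\end{proof}

\begin{corollary}[Universality below two]\label{cor:universal}
For \(1\le\lambda<2\), every finite independence system has a strong \(\lambda\)-realisation with unit demands. For fixed \(\lambda\), its size is \(O(|E|+\sum_{F\in\calF}|F|^2)\).
\end{corollary}

\begin{proof}
Take \(d\equiv1\) and \(q\equiv0\), let \(\calL\) consist of the singletons, and let \(L_F\) be any singleton in \(F\). Then \eqref{eq:sufficient} reads \(\lambda<2\). There is no padding, and both \(N_F\) and \(M_F\) are \(O(|F|)\).
\end{proof}

\section{A cut criterion and an exact classification}\label{sec:classification}

We now show that, when the minimal forbidden sets are small, no other network can do better. The first step is a sufficient condition for routing within given bounds.

\begin{lemma}[Cut criterion]\label{lem:cut}
Let \(T'\subseteq T\) and \(u\in\R_{\ge0}^A\). Suppose that
\begin{equation}\label{eq:cut}
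u(\delta^-(U))\ge d(T'\cap U)+|\delta^-(U)|-1
\end{equation}
for every \(U\subseteq V\setminus\{s\}\) that meets \(T'\). Then the terminals of \(T'\) have a routing with load at most \(u\).
\end{lemma}

\begin{proof}
Insert the terminals of \(T'\) in nondecreasing order of demand, and let \(t\) be the next one. A \emph{state} is a routing of the earlier terminals with load \(y\le u\). By induction, a state exists. An arc is \emph{open} in a state if \(y(a)+d_t\le u(a)\).

A \emph{move} takes a vertex \(v\) on the path of an earlier terminal and replaces the part up to \(v\) by an \(s\)--\(v\) path of open arcs. The result is a path because \(G\) is acyclic. The load stays at most \(u\) because the moved demand is at most \(d_t\).

Moves define a finite digraph on the states. Let \(\calC\) be a strongly connected component that no move leaves. Let \(U\) consist of the vertices that are not reachable from \(s\) by open arcs in any state of \(\calC\). If \(t\notin U\), we can insert \(t\). Suppose that \(t\in U\).

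A move from a state of \(\calC\) uses a new prefix that avoids \(U\). It therefore does not increase the load of any arc with an endpoint in \(U\). Since \(\calC\) is strongly connected, these loads are constant on \(\calC\).

Every arc \((w,v)\in\delta^+(U)\) has load zero. Otherwise, take a state of \(\calC\) in which \(v\) is reachable by open arcs. A move at \(v\) would lower the load of \((w,v)\), which is constant.

Thus no routed path leaves \(U\). Put \(m=|\delta^-(U)|\), which is positive because \(G\) contains an \(s\)--\(t\) path. Since \(t\) is not yet routed and \(d_t\le1\),
\[
y(\delta^-(U))\le d(T'\cap U)-d_t
\le u(\delta^-(U))-(m-1)-d_t
\le u(\delta^-(U))-md_t.
\]
Hence some arc entering \(U\) is open in every state of \(\calC\). Its tail is reachable by open arcs in one of these states, and then so is its head. This contradicts the definition of \(U\).
\end{proof}

For an arc \(a\) of any instance, write \(L_a=\{i\in E:a\in Z_i\}\).

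\begin{lemma}[Cheap arborescence]\label{lem:tree}
The union of the paths \(Z_i\) is an arborescence rooted at \(s\), and the nonempty sets \(L_a\) form a laminar family.
\end{lemma}

\begin{proof}
If \(Z_i\) and \(Z_j\) reached a common vertex by different prefixes, exchanging the prefixes would give \(t_i\) a second zero-cost path. This proves the first claim. A nonempty \(L_a\) is the set of primaries below \(a\) in the arborescence, which proves the second.
\end{proof}

\begin{lemma}[Common bottleneck]\label{lem:bottleneck}
Consider a strong \(\lambda\)-realisation of \(\calI\), and let \(F\in\calF\) satisfy \(|F|\le\lambda\). Then some arc \(a\) satisfies
\[
F\subseteq L_a
\qquad\text{and}\qquad
x(a)+\lambda<d(F)+1.
\]
\end{lemma}

\begin{proof}
Put \(\ell(a)=d(F\cap L_a)\le\lambda\) and \(u=x+\lambda-\ell\ge0\). Let \(T'=T\setminus\{t_i:i\in F\}\). A routing of \(T'\) with load at most \(u\), together with the paths \(Z_i\) for \(i\in F\), would be \(\lambda\)-good and would select a superset of \(F\). No such routing exists, so \eqref{eq:cut} fails for some \(U\).

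Put \(m=|\delta^-(U)|\). Flow conservation for \(x\) and for \(\ell\) gives
\[
u(\delta^-(U))-d(T'\cap U)=\lambda m+x(\delta^+(U))-\ell(\delta^+(U)).
\]
The failure of \eqref{eq:cut} therefore means that
\begin{equation}\label{eq:exits}
\ell(\delta^+(U))-x(\delta^+(U))>(\lambda-1)m+1.
\end{equation}

Let \(B\) be the arborescence \(\bigcup_{i\in F}Z_i\). Call an arc \emph{common} if \(F\subseteq L_a\). The common arcs form a possibly empty path from \(s\) to a vertex \(o\). Suppose that the lemma fails, so that \(\ell(a)-x(a)\le\lambda-1\) on every common arc.

Each component \(C\) of the forest induced by \(U\) in \(B\) is entered by exactly one arc \(a_C\) of \(B\). This arc lies in \(\delta^-(U)\), so there are at most \(m\) components. Let \(e(C)\) be the sum of \(\ell-x\) over the arcs of \(B\) that leave \(C\). Since \(\ell\) vanishes outside \(B\), the left side of \eqref{eq:exits} is at most \(\sum_Ce(C)\). Moreover, \(e(C)\le\ell(a_C)\). There are three cases.
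\begin{itemize}
\item If \(a_C\) is not common, then \(e(C)\le|F|-1\le\lambda-1\).
\item If \(a_C\) is common and \(o\notin C\), then exactly one arc of \(B\) leaves \(C\), and it is common. Hence \(e(C)\le\lambda-1\).
\item If \(o\in C\), then \(e(C)\le|F|\le\lambda\). This occurs for at most one component.
\end{itemize}
Thus \(\sum_Ce(C)\le(\lambda-1)m+1\), contradicting \eqref{eq:exits}.
\end{proof}

\begin{theorem}[Exact classification]\label{thm:classification}
Suppose that every minimal forbidden set of \(\calI\) has at most \(\lambda\) elements, and let \(d\in(0,1]^E\). Then \(\calI\) has a strong \(\lambda\)-realisation with primary demands \(d\) if and only if there is a laminar family \(\calL\) on \(E\) in which every \(F\in\calF\) is contained in a member \(L_F\) with
\begin{equation}\label{eq:criterion}
\max\{\lambda,\rk(L_F)\}<d(F)+1.
\end{equation}
\end{theorem}

\begin{proof}
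For sufficiency, add the singletons to \(\calL\) and apply Theorem~\ref{thm:laminar} with \(q\equiv0\).

For necessity, use the family of Lemma~\ref{lem:tree}, and let \(L_F=L_a\) for the arc \(a\) of Lemma~\ref{lem:bottleneck}. Every independent subset of \(L_a\) is the selection of a \(\lambda\)-good routing, so \(\rk(L_a)\le x(a)+\lambda\). Therefore
\[
\max\{\lambda,\rk(L_a)\}\le x(a)+\lambda<d(F)+1.\qedhere
\]
\end{proof}

\section{Graphs and odd cycles}\label{sec:cycle}

For \(\lambda\ge2\), Theorem~\ref{thm:classification} applies to every graph. The following consequence does not mention the laminar family. We regard an edge \(e\) as a two-element vertex set.

\begin{lemma}[Heavy cut]\label{lem:heavy}
Let a graph \(H\) have a strong \(\lambda\)-realisation with \(\lambda\ge2\) and primary demands \(d\). Then \(d(e)>\lambda-1\) for every edge \(e\). If \(H[X]\) is connected and \(|X|\ge2\), then \(H[X]\) has a nonempty cut whose edges all satisfy \(\rk(X)<d(e)+1\).
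\end{lemma}

\begin{proof}
The first claim is part of \eqref{eq:criterion}. For the second, add \(E\) and all singletons to \(\calL\), and let \(L\) be the smallest member containing \(X\). The maximal members properly contained in \(L\) split \(X\) into at least two parts. Take the cut between one part and the rest. For an edge \(e\) of this cut, laminarity forces \(L_e\supseteq L\supseteq X\). Hence \(\rk(X)\le\rk(L_e)<d(e)+1\).
\end{proof}

\begin{corollary}\label{cor:graphs}
No graph with an edge is \(\lambda\)-realisable for \(\lambda\ge3\). For \(2\le\lambda<3\):
\begin{enumerate}
\item a graph has a strong \(\lambda\)-realisation with all demands equal if and only if each component has stability number at most two;
\item a graph is \(\lambda\)-realisable if each component has stability number at most three;
\item each component of a \(\lambda\)-realisable graph has a vertex cover that contains no stable set of size six.
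\end{enumerate}
\end{corollary}

\begin{proof}
The first sentence follows from \(\lambda-1<d(e)\le2\). For \(2\le\lambda<3\), Lemma~\ref{lem:heavy} gives \(\rk(X)<3\) for every component \(X\). With \(d\equiv1\), this is the necessity in the first item. It also proves the third item, because the vertices with \(d_i>1/2\) cover all edges.

For sufficiency, let \(\calL\) consist of the components. In the first item take \(d\equiv1\). In the second take \(d\equiv b\), where \((\lambda-1)/2<b<1\), so that \(\max\{\lambda,3b\}<2b+1\).
\end{proof}

\begin{theorem}[Exact odd-cycle thresholds]\label{thm:cycle}
Let \(\lambda\ge1\). For \(1\le k\le3\), the cycle \(C_{2k+1}\) is \(\lambda\)-realisable if and only if \(\lambda<3\). For \(k\ge4\), it is \(\lambda\)-realisable if and only if \(\lambda<2\).
\end{theorem}

\begin{proof}
By Corollaries~\ref{cor:universal} and~\ref{cor:graphs}, it remains to exclude a realisation with \(k\ge4\) and \(\lambda\ge2\). Suppose that one exists. We first find disjoint edges \(e,f\) and a vertex \(v\) such that
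\begin{equation}\label{eq:twoedges}
\rk(E)<d(e)+1,
\qquad
\rk(E\setminus\{v\})<d(f)+1.
\end{equation}
A nonempty cut of a cycle has at least two edges, so Lemma~\ref{lem:heavy} gives distinct edges \(e,e'\) that satisfy the first inequality. If they are disjoint, take \(f=e'\) and any \(v\). Otherwise let \(v\) be their common vertex, and obtain \(f\) by applying the lemma to the path on \(E\setminus\{v\}\). The edge \(f\) cannot contain both neighbours of \(v\). It is therefore disjoint from one of \(e,e'\), which we name \(e\).

Deleting the endpoints of \(e\) and \(f\) leaves at most two paths, exactly one of which has an odd number of vertices. Hence \(e\) and \(f\) extend to a matching with \(k\) edges. The matched vertices induce a path. Split them into two stable sets \(S_1,S_2\), named so that \(v\notin S_2\). Every edge has weight greater than one, so \eqref{eq:twoedges} gives
\[
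d(e)+d(f)+(k-2)<d(S_1)+d(S_2)<d(e)+d(f)+2.
\]
Thus \(k<4\), a contradiction.
\end{proof}

\section{The fractional cheap-selection vector}\label{sec:rank}

The odd-cycle family of \cite{afrasyab2026} has equal primary demands and violates the inequality \(\sum_iq_i\le k\). We show that such violations also stop at \(\lambda=2\).

Fix an instance, a cheap-selection vector \(q\), and a set \(X\subseteq E\). Put \(z(a)=\sum_{i\in X\cap L_a}d_iq_i\). The \emph{doubled network} has a new source \(s^*\) and consists of:
\begin{itemize}
\item the graph \(G\), carrying \(x-z\);
\item a \emph{gate} \(s^*\to s\), carrying \(\Phi=d(T)-\sum_{i\in X}d_iq_i\);
\item a separate copy of the arborescence \(\bigcup_{i\in X}Z_i\), rooted at \(s^*\) and carrying \(z\);
\item for each \(i\in X\), a new terminal that takes over the demand of \(t_i\), receiving \(d_i(1-q_i)\) on an arc from \(t_i\) and \(d_iq_i\) on an arc from the copy of \(t_i\).
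\end{itemize}
Identifying each copied arc with its original turns a \(1\)-good routing of this network into a \(2\)-good routing of \(G\). Every terminal that avoids the gate is indexed by \(X\) and becomes selected. If the gate has load at most \(\Phi+\eta\), the resulting selection \(S\) therefore satisfies
\begin{equation}\label{eq:gate}
d(S\cap X)\ge\sum_{i\in X}d_iq_i-\eta.
\end{equation}

\begin{theorem}[Rank inequalities]\label{thm:rank}
If \(\lambda\ge2\), every cheap-selection vector of a strong \(\lambda\)-realisation satisfies
\[
\sum_{i\in X}d_iq_i\le\rk(X)\qquad\text{for every }X\subseteq E.
\]
If \(1\le\lambda<2\), every odd cycle \(C_{2k+1}\) has a strong \(\lambda\)-realisation with unit demands and a cheap-selection vector satisfying \(\sum_iq_i>k\).
\end{theorem}

\begin{proof}
In the doubled network, let \(u\) equal \(\Phi\) on the gate and the fractional flow plus one on every other arc. Then \eqref{eq:cut} holds for all cuts. Lemma~\ref{lem:cut} yields \eqref{eq:gate} with \(\eta=0\). For \(\lambda\ge2\), the selection \(S\) is independent, which proves the first claim.

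For the second, choose \(0<\varepsilon<2-\lambda\). Set \(q_i=1-\varepsilon\) on a stable set of size \(k\), and \(q_i=\varepsilon\) on the other \(k+1\) vertices. Then \(\sum_iq_i=k+\varepsilon\). Each edge \(F\) has an endpoint \(j\) outside the stable set. With \(d\equiv1\) and \(L_F=\{j\}\), condition \eqref{eq:sufficient} reads \(\lambda+\varepsilon<2\), so Theorem~\ref{thm:laminar} applies.
\end{proof}

\section{Optimisation over good routings}\label{sec:optimisation}

Fix a rational \(\lambda\ge1\). In the \emph{maximum cheap-selection problem}, we are given an instance as in Section~\ref{sec:model} with rational data. The task is to find a \(\lambda\)-good routing whose selection \(S\) maximises \(d(S)\). Let \(\OPT\) be this maximum, and put
\[
\rho=\max\{0,\,1-2/\lambda\}.
\]

\subsection{Algorithm}

\begin{theorem}[Approximation above two]\label{thm:algorithm}
For \(\lambda>2\) and every fixed \(\varepsilon>0\), a \(\lambda\)-good routing with \(d(S)\ge(\rho-\varepsilon)\OPT\) can be found in polynomial time.
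\end{theorem}

\begin{proof}
Any set of primaries of total demand at most one can be moved to their zero-cost paths in a \(1\)-good routing, and the result is \(2\)-good. This solves the problem when \(d(E)\le1\). Otherwise some subset of \(E\) has demand in \([1/2,1]\), so \(\OPT\ge1/2\).

Solve the linear programme that maximises \(\sum_id_iq_i\) over all flows \(x'\le x+\lambda\) meeting the demands and all cheap-selection vectors \(q\) of \(x'\). Its value is at least \(\OPT\). The flow
\[
x''=(1-\rho)x+\rho x'\le x+\lambda-2
\]
has cheap-selection vector \(\rho q\). Form its doubled network with \(X=E\).

Take \(K=\lceil2/\varepsilon\rceil\) copies of this network that share only \(s^*\). Move the tails of all gates to one new vertex, and feed that vertex by an arc from \(s^*\) carrying \(K\Phi\). Compute a \(1\)-good routing by \cite{dgg1999}. The gates carry at most \(K\Phi+1\) in total, so some gate carries at most \(\Phi+1/K\). Its copy gives a routing of \(G\) with load at most \(x''+2\le x+\lambda\). By \eqref{eq:gate},
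\[
d(S)\ge\rho\,\OPT-1/K\ge(\rho-\varepsilon)\OPT.\qedhere
\]
\end{proof}

\subsection{A hard family}

Assume \(\lambda\ge2\), and fix a rational \(\varepsilon>0\). In the next construction, all zero-cost paths share one arc. Making room on that arc requires auxiliary terminals to pass through a sequence of stages, and a fully selected clique narrows one stage.

Put \(\kappa=\lfloor\lambda\rfloor+1\). Choose a rational \(b\) with \(\max\{1/2,\lambda/\kappa\}<b<1\) and an integer \(h\ge2\) such that
\begin{equation}\label{eq:constants}
\frac{\lambda-2b}{\lambda-2/h}\le\rho+\frac\varepsilon2.
\end{equation}
This is possible because the left side tends to \(\rho\) as \(b\to1\) and \(h\to\infty\).

Let \(H\) be a graph on \(n\) vertices that contains an \(h\)-clique, and let \(1\le k\le n\). Let \(K\) be the least integer greater than \(2\lambda(h+n+1)/\varepsilon\). Put \(R=Kk\), and let \(M\) be the least multiple of \(h\) with \((\lambda-2/h)M\ge R\). The set \(E\) consists of the vertices of \(K\) disjoint copies of \(H\). List all their \(h\)-cliques as \(Q_1,\ldots,Q_g\), one copy after another. The network has:
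\begin{itemize}
\item a \emph{trunk} \(s\to o\);
\item for each \(i\in E\), a private chain from \(o\) to \(t_i\) that alternates connectors and resources, begins and ends with a connector, and has \(M/h\) resources of \emph{stage} \(j\) for each \(Q_j\ni i\), in increasing order of \(j\);
\item hubs \(w_0=s,w_1,\ldots,w_g\), with an approach from \(w_{j-1}\) to the tail of each stage-\(j\) resource and an exit from its head to \(w_j\);
\item an arc \(o\to w_g\), and a direct arc \(s\to t_i\) for each \(i\in E\);
\item \(\kappa M\) auxiliary terminals, each entered by one arc from \(w_g\).
\end{itemize}
The trunk and the chains cost zero, and all other arcs cost one. For a topological order, list \(s\) and \(o\), then the ends of the resources of each stage in chain order followed by the hub of that stage, and finally the terminals.

Primaries have demand one and receive their fractional flow directly. Auxiliary terminals have demand \(b\). Put flow \(\kappa b-\lambda>0\) on each resource, approach, and exit, and flow \(\lambda M\) on the trunk and on \(o\to w_g\). Each stage has \(M\) resources, so \(w_g\) receives the required \(\kappa bM\) units.

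Connectors have capacity \(\lambda\). Resources, approaches, and exits have capacity \(\kappa b\), which fits \(\kappa\) auxiliary terminals. Since \(b<1<2b\), a resource that carries a selected primary fits exactly \(\kappa-2\).

\begin{lemma}[Selection gap]\label{lem:gap}
If \(H\) has a stable set of size \(k\), then \(\OPT\ge R\). If the selection \(S\) of a \(\lambda\)-good routing contains some \(Q_j\), then \(|S|<(\rho+\varepsilon)R\).
\end{lemma}

\begin{proof}
For the first claim, select the stable set in every copy and route the other primaries directly. In each stage, at most \(M/h\) resources carry a selected primary. Thus \(\kappa M-2M/h\) auxiliary terminals can pass from hub to hub through all stages. Send the other \(2M/h\) along \(s\to o\to w_g\). The trunk has load \(R+2bM/h\le\lambda M\), and \(o\to w_g\) has less. The routing is \(\lambda\)-good.

For the second claim, let \(U\) consist of \(o\), the hubs \(w_j,\ldots,w_g\), the auxiliary terminals, the heads of the stage-\(j\) resources, and both ends of all resources of later stages. The arcs entering \(U\) are the trunk, the stage-\(j\) resources, and the connectors that lead from a stage before \(j\) to a stage after \(j\). Each chain has at most one such connector. Because the cliques are listed copy by copy, only chains from the copy containing \(Q_j\) can have one. These connectors therefore carry at most \(\lambda n\) in total.

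All of \(Q_j\) is selected, so the stage-\(j\) resources carry at most \((\kappa-2)M\) auxiliary terminals. Every auxiliary path enters \(U\). Hence the trunk carries auxiliary demand at least \(2bM-\lambda n\), as well as the selected primaries. Its capacity is \(\lambda M+\lambda\), which gives
\[
|S|\le(\lambda-2b)M+\lambda(n+1).
\]
Using \(M\le R/(\lambda-2/h)+h\), inequality \eqref{eq:constants}, and \(R\ge K\), we obtain
\[
|S|\le\Bigl(\rho+\frac\varepsilon2\Bigr)R+\lambda(h+n+1)<(\rho+\varepsilon)R.\qedhere
\]
\end{proof}

\begin{theorem}[Matching hardness]\label{thm:hardness}
Let \(\lambda\ge1\) be rational and \(\varepsilon>0\). Unless \(\mathrm P=\mathrm{NP}\), no polynomial-time algorithm always finds a \(\lambda\)-good routing with \(d(S)\ge(\rho+\varepsilon)\OPT\). This holds even when all primaries have demand \(D\) and all other terminals have one common demand.
\end{theorem}

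\begin{proof}
We use the theorem of H{\aa}stad and Zuckerman \cite{hastad1999,zuckerman2007}: for every \(\gamma>0\), it is NP-hard to approximate the stability number \(\alpha(H)\) of an \(n\)-vertex graph within a factor \(n^{1-\gamma}\). For \(\lambda<2\), the claim follows by applying Corollary~\ref{cor:universal} to \(H\).

Let \(\lambda\ge2\), take \(\varepsilon\) rational and less than one, and suppose that the algorithm exists. We first find at least \(\varepsilon\alpha(H)\) vertices of \(H\) that contain no \(h\)-clique. If \(H\) has no \(h\)-clique, take all vertices. Otherwise run the algorithm on the instances above for \(k=1,\ldots,n\). They have polynomial size because \(h\) is fixed. For \(k=\alpha(H)\), Lemma~\ref{lem:gap} shows that the returned selection has at least \((\rho+\varepsilon)Kk\) elements and hence contains no \(Q_j\). Its largest intersection with a copy of \(H\) is as required. It therefore suffices to keep the largest intersection without an \(h\)-clique over all runs and copies.

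In a graph with \(\nu\) vertices and no \(h\)-clique, the usual Ramsey argument \cite{erdos1935} finds a stable set of size at least \(\frac12\nu^{1/(h-1)}\) in polynomial time. For \(h=2\), take all vertices. For \(h>2\), recurse in the neighbourhood of a vertex of degree at least \(\nu^{(h-2)/(h-1)}\) if there is one, and otherwise take any maximal stable set.

We obtain a stable set of size at least \(\frac12(\varepsilon\alpha(H))^{1/(h-1)}\). This approximates \(\alpha(H)\) within \(O(n^{1-1/(h-1)})\), so \(\mathrm P=\mathrm{NP}\).
\end{proof}

\section{Discussion and limitations}

The doubled network explains the value two. Rounding the zero-cost paths uses one unit of allowance, and rounding the remaining flow uses another. Both units are lost together in the hard family, where one selected primary displaces two auxiliary terminals of nearly the same demand.

The assumption \(|F|\le\lambda\) is needed in the proof of Lemma~\ref{lem:bottleneck}. A larger forbidden set can place excess load on several branches of the cheap arborescence at once. For such systems and \(\lambda\ge2\), Theorem~\ref{thm:laminar} still gives a sufficient condition, but we do not claim that it is necessary. We also do not determine the complexity of finding \(d\) and \(\calL\) for a given graph.

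Theorems~\ref{thm:rank} and~\ref{thm:algorithm} weight each primary by its demand. They make no claim about arbitrary profits or about other facets of the independence polytope.

\section{Conclusion}

For allowances of at least \(D\), acyclic single-source instances realise all finite independence systems exactly when the allowance is below \(2D\). From \(2D\) onwards, a laminar condition determines the realisable graphs, and the fractional selection obeys the demand-weighted rank inequalities. Above \(2D\), the maximum selected demand becomes approximable, with threshold \(1-2/\lambda\) unless \(\mathrm P=\mathrm{NP}\).

Two questions remain open. One is to extend the classification to larger minimal forbidden sets. The other is to find the best approximation ratio at \(\lambda=2\) as a function of \(|E|\), where Theorem~\ref{thm:hardness} excludes every constant.

\begin{thebibliography}{10}

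\bibitem{afrasyab2026}
Koyar Afrasyab.
\newblock Independence-system realisations in single-source unsplittable flow.
\newblock arXiv:2609.17568, 2026.

\bibitem{dgg1999}
Yefim Dinitz, Naveen Garg, and Michel~X. Goemans.
\newblock On the single-source unsplittable flow problem.
\newblock {\em Combinatorica}, 19(1):17--41, 1999.

\bibitem{erdos1935}
Paul Erd\H{o}s and George Szekeres.
\newblock A combinatorial problem in geometry.
\newblock {\em Compositio Mathematica}, 2:463--470, 1935.

\bibitem{ge2026}
Jingwei Ge, Na~Xie, Li~Li, and Jiayang Li.
\newblock Goemans's unsplittable-flow conjecture: The anatomy of {AI}-assisted counterexample discovery.
\newblock arXiv:2611.23244, 2026.

\bibitem{hastad1999}
Johan H{\aa}stad.
\newblock Clique is hard to approximate within \(n^{1-\varepsilon}\).
\newblock {\em Acta Mathematica}, 182:105--142, 1999.

\bibitem{kumar2026}
Nikhil Kumar and Chaitanya Swamy.
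\newblock Single-source minimum-cost unsplittable flow in general directed graphs.
\newblock arXiv:2612.31717, 2026.

\bibitem{morell2022}
Sarah Morell and Martin Skutella.
\newblock Single source unsplittable flows with arc-wise lower and upper bounds.
\newblock {\em Mathematical Programming}, 192(1):477--496, 2022.

\bibitem{rybin2026}
Dmitry Rybin.
\newblock Dinitz--Garg--Goemans conjecture is false.
\newblock \url{https://x.com/DmitryRybin1/status/2079904005652893709}, July 2026.

\bibitem{shepherd2015}
F.~Bruce Shepherd and Adrian Vetta.
\newblock The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems.
\newblock arXiv:1504.00627, 2015.

\bibitem{zuckerman2007}
David Zuckerman.
\newblock Linear degree extractors and the inapproximability of max clique and chromatic number.
\newblock {\em Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}

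\end{document}
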